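# The Price of Cache and Credit in Parallel Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many extra replications a sequential ranking and selection procedure consumes on $p$ synchronous processors. The problem is fixed, with at least three normal systems, known variances and a unique best. A procedure stops when a standard bound on the posterior probability of correct selection reaches $1-e^{-\ell}$, or at a cap of about $\ell^2$ replications. We let $p\to\infty$ with $\ell\ge p^6$ and $\log\ell=O(p^{1/8})$. For a class of acquisition functions that includes mCEI, the caching and credit procedures of Avci, Nelson, Song and Wächter each need $p/2+\kappa\sqrt p+O(p^{3/8})$ more expected replications than the serial procedure, with explicit constants $\kappa$. The cache has size of order $\sqrt p$, and we give its limit law. If caching stops on its desired history, then credit has the strictly smaller constant. We then find the smallest constant attainable, on average over $\ell$, by any synchronous procedure whose allocation does not depend on $\ell$. This constant is positive, and we construct a procedure that attains it without knowing the means. With three systems, and in the slippage configuration with a common inferior variance, it beats both caching and credit. There the optimal schedule alternates between two lopsided batches.

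**Additional Key Words and Phrases:** ranking and selection, parallel computing, best-arm identification, second-order asymptotics

## 1 INTRODUCTION

A **ranking and selection (R&S)** procedure uses simulation to find which of finitely many systems has the largest mean. Many procedures choose one replication at a time through an *acquisition function*. An example is the **modified complete expected improvement (mCEI)** of Chen and Ryzhov [2019], whose sampling proportions converge to the rate-optimal allocation of Glynn and Juneja [2004].

Avci et al. [2023] give two ways to run an acquisition function on $p$ processors. Both replace an output that has not yet arrived by the current sample mean, called a *persistence forecast*. The *credit* procedure uses every output as soon as it arrives. The *caching* procedure holds outputs back until the serial procedure would have asked for them, and so reproduces the serial sample path. Related devices are the kriging believer of Ginsbourger et al. [2010] and the feedback queues of Joulani et al. [2013].

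Avci et al. compare the procedures theoretically through their limiting allocations, which cannot detect a cost that stays bounded as the run lengthens. They report little increase in the number of replications, and they expect the forecasts to fail when $p$ is large. Their Table 8, however, shows a regular pattern. Take the increase in the mean number of replications over the serial procedure, subtract $p/2$, and divide by $\sqrt p-1$. The result lies between 8.6 and 9.9 in all ten parallel columns. That experiment is outside the assumptions made here, but it suggests a question: *what do $p$ processors cost in replications, and are persistence forecasts the cheapest way to keep them busy?*

The batched best-arm identification literature does not resolve this cost. Write $\ell=-\log(1-P^*)$, where $P^*$ is the confidence level. Garivier and Kaufmann [2016] identify the leading term of the sample size, which is proportional to $\ell$. Agrawal et al. [2020] retain that term with batches of size $o(\ell)$, and Jin et al. [2024] retain it with three batches in expectation. Tuynman and Degenne [2025] bound the number of batches needed to come within a constant factor of it. The cost we study is hidden in the $o(\ell)$ remainder of these results.

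Finer expansions exist when there is no allocation decision. A half-step overshoot is classical in renewal theory [Siegmund 1985], and Bartroff [2007] optimizes stage sizes for a single data stream. Expected maxima of normal variables appear when several hypotheses compete [Dragalin et al. 2000]; see also Liu and Song [2026]. We know of no second-order expansion or lower bound for the cost of batching when the allocation among systems is adaptive.

*This article gives both, with matching constants,* in the setting stated in the abstract.

- For *tracking* acquisition functions, which include mCEI, the cache size is asymptotically $\sqrt p$ times a maximum of correlated normal variables (Theorem 1). The cache per processor therefore tends to zero as $p$ grows.
- For the same acquisition functions, caching and credit cost $p/2+\kappa\sqrt p+O(p^{3/8})$ extra replications, with explicit constants $\kappa_{\rm cache}$ and $\kappa_{\rm credit}$ (Theorem 2).
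- Averaged over $\ell$, no synchronous procedure whose allocation ignores $\ell$ has a constant below an explicit $\kappa_{\rm opt}$ (Theorem 3). A new *alternating* procedure attains it (Theorem 4).
- The constants satisfy $0<\kappa_{\rm opt}\le\kappa_{\rm credit}<\kappa_{\rm cache}$, and both successive ratios can be arbitrarily large (Proposition 3).

The lower bound applies to every acquisition function, including the gCEI function of Avci et al. We do not show that gCEI is tracking, so Theorems 1 and 2 are not claimed for it.

Section 2 formulates the problem. Section 3 treats the serial environment and Section 4 the synchronous one. Section 5 compares the constants, and Section 6 concludes. The proofs are in the appendix.

## 2 PRELIMINARIES

There are $k\ge3$ systems. The $n$th replication of system $j$ returns $Y_{j,n}\sim\mathrm N(\mu_j,\sigma_j^2)$, whichever procedure requests it. The outputs are independent, the variances are known, and $\Delta_i=\mu_k-\mu_i>0$ for $i<k$. The index $i$ always ranges over the inferior systems, while $j$ and $l$ range over all systems. For a vector $r$ of replication counts, let $|r|=\sum_jr_j$, and let $\bar Y(r)$ be the vector of sample means. Inequalities between vectors, $\wedge$ and $\vee$ are coordinatewise.

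For a mean vector $y$ whose unique best system is $k$, define
$$\lambda_i(r)=\frac{\sigma_i^2}{r_i}+\frac{\sigma_k^2}{r_k},\qquad z_i(r,y)=\frac{(y_k-y_i)^2}{2\lambda_i(r)}.$$
Glynn and Juneja [2004] show that $\min_iz_i(\cdot,y)$ has a unique maximizer $\alpha(y)$ over the probability simplex. This maximizer and the maximum $\Gamma(y)$ are characterized by
$$z_i(\alpha(y),y)=\Gamma(y)\ \text{ for all } i,\qquad \Big(\frac{\alpha_k(y)}{\sigma_k}\Big)^2=\sum_i\Big(\frac{\alpha_i(y)}{\sigma_i}\Big)^2. \tag{1}$$
Rescale the allocation so that every $z_i$ equals 1, and let $x$ be $\sigma_k^2$ divided by its last coordinate. Then (1) becomes $\sigma_k^2/x^2=\sum_i\sigma_i^2/((y_k-y_i)^2/2-x)^2$. The two sides have derivatives of opposite signs in $x$, so $\alpha(\cdot)$ and $\Gamma(\cdot)$ are smooth near $\mu$. Also, $\alpha(hy)=\alpha(y)$ for $h>0$.

Quantities written without an argument are evaluated at $\mu$. Let
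$$\rho_i=\frac{\sigma_k^2/\alpha_k}{\lambda_i(\alpha)}\in(0,1),\qquad w_i=\frac{\alpha_i}{1-\rho_i}.$$
The second condition in (1) gives $\sum_iw_i\rho_i=\alpha_k$, and hence $\sum_iw_i=1$.

We use the stopping criterion of Avci et al. [2023] with zero tolerance. With $j^*$ denoting the sample-best system, define the *evidence*
$$\mathcal E(r)=-\log\Bigg(1-\prod_{j\ne j^*}\Phi\bigg(\frac{\bar Y_{j^*}(r)-\bar Y_j(r)}{\sqrt{\sigma_{j^*}^2/r_{j^*}+\sigma_j^2/r_j}}\bigg)\Bigg).$$
The product is the Slepian lower bound on the posterior probability of correct selection. It reaches $P^*$ exactly when $\mathcal E\ge\ell$.

Every procedure splits its first $p$ replications as evenly as possible and stops after at most $H=p\lceil\ell^2/p\rceil$ replications. The cap prevents extremely rare runs from dominating expectations. Let $T(\ell)$ be the total number of replications used. The problem is fixed, and the asymptotic regime is
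$$p\to\infty,\qquad \ell\ge p^6,\qquad \log\ell=O(p^{1/8}). \tag{2}$$

## 3 SERIAL COMPUTING ENVIRONMENT

An acquisition function $AF(r,y)$ returns a system to simulate. The serial procedure has counts $R(n)$, $n\ge p$, and obtains $R(n+1)$ by simulating $AF(R(n),\bar Y(R(n)))$. It stops when $\mathcal E(R(n))\ge\ell$.

Call $\theta_j=r_j/\alpha_j(y)$ the *clock* of system $j$, and call $e(r,y)=\max_j\theta_j-|r|$ the *lead*. Since $|r|=\sum_j\alpha_j(y)\theta_j$, the lead is nonnegative, and
$$\big|r_j-|r|\alpha_j(y)\big|\le e(r,y)\quad\text{for all } j. \tag{3}$$

**Definition.** $AF$ is *tracking* if there is a closed ball $\mathcal U$ centered at $\mu$, on which system $k$ is uniquely best, with the following property. For each $\varepsilon>0$ there are $c_0\in(0,1)$ and $C_0<\infty$ such that $x=AF(r,y)$ satisfies
$$\theta_x-|r|\le(1-c_0)\,e(r,y)+C_0$$
whenever $y\in\mathcal U$, $|r|\ge C_0$ and $\min_jr_j\ge\varepsilon|r|$.

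A tracking function thus avoids the systems that are furthest ahead of their targets. Choosing the smallest clock is an obvious example.

The mCEI function chooses the sample-best system, here $k$, if $(r_k/\sigma_k)^2<\sum_i(r_i/\sigma_i)^2$. Otherwise it chooses the $i$ that maximizes $\mathrm{CEI}_i=\sqrt{\lambda_i}\,f(-\sqrt{2z_i})$, where $f(x)=x\Phi(x)+\phi(x)$. Bandyopadhyay et al. [2024] prove convergence rates for a similar rule by a fluid analysis. We need only a one-step property.

**Proposition 1.** *The mCEI acquisition function is tracking.*

The next result is the benchmark for the parallel procedures.

**Proposition 2.** *If $AF$ is tracking and (2) holds, then the serial procedure has $\mathbb E\,T(\ell)=\ell/\Gamma+O(\log\ell)$.*

## 4 SYNCHRONOUS PARALLEL ENVIRONMENT

A synchronous procedure runs batches of $p$ replications, each chosen before any of its outputs is seen. Let $N(b)$ be the counts after batch $b$, so that $|N(b)|=bp$, and let $y_b=\bar Y(N(b))$. Unless stated otherwise, the procedure stops at the first $b$ with $\mathcal E(N(b))\ge\ell$.

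### 4.1 Caching and Credit Procedures

A persistence forecast raises a count and leaves the sample mean unchanged. The two procedures can therefore be described as follows.

The **credit procedure** builds batch $b$ by starting from $r=N(b-1)$ and incrementing coordinate $AF(r,y_{b-1})$ of $r$, $p$ times in succession.

The **caching procedure** keeps a *desired history*, which is the longest part of the serial path covered by the available outputs. Its length and the *cache size* are
$$D(b)=\max\{n:R(n)\le N(b)\},\qquad Q_b=bp-D(b).$$
To build batch $b$, the procedure starts from $r=R(D(b-1))$. It repeatedly increments coordinate $AF(r,\bar Y(r\wedge N(b-1)))$ until $\sum_j(r_j-N_j(b-1))^+=p$, and then sets $N(b)=N(b-1)\vee r$. We say that it *stops on its desired history* if it stops once $D(b)$ reaches the serial stopping time. It then returns exactly the serial answer.

Let $G=(G_1,\dots,G_k)$ be a standard normal vector, and let $\bar s=1/\max_i\rho_i>1$. Define
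$$V_j=\sum_l\frac{\partial\log\alpha_j}{\partial y_l}(\mu)\,\frac{\sigma_lG_l}{\sqrt{\alpha_l}},\qquad W_i(s)=\sqrt{s\rho_i}\,G_k-\sqrt{1-s\rho_i}\,G_i\quad(0\le s\le\bar s).$$
The vector $V$ is the delta-method fluctuation of the estimated target, familiar from response-adaptive designs [Hu et al. 2009].

**Theorem 1.** *Let $AF$ be tracking, and let $H\ge p^2$ be any horizon with $\log H=O(p^{1/8})$. There is a constant $b_1$ such that, for large $p$ and with probability at least $1-2kH^{-6}$, the following hold for all $b_1<b\le H/p$.*

*(a) Under either procedure, $N(b)=bp\,\alpha(y_{b-1})+O(\log H)$. Under caching, $Q_b=O(\sqrt{p\log H})$.*

*(b) If $b\ge\sqrt p$, then the counts of the two procedures differ by $O(\log H)$, and*
$$Q_b=\sqrt p\,\max_jV_j^b+O(p^{3/8}),$$
*where the $V^b$ are independent copies of $V$.*

Part (a) applies after a bounded number of batches, when the forecasts still cover a fixed fraction of the whole run. Part (b) shows that the two procedures eventually run almost the same replications.

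**Theorem 2.** *If $AF$ is tracking and (2) holds, then*
$$\mathbb E\,T(\ell)=\frac\ell\Gamma+\frac p2+\kappa\sqrt p+O(p^{3/8}). \tag{4}$$
*For the caching procedure stopped on its desired history, $\kappa$ equals*
$$\kappa_{\rm cache}=\mathbb E\max_jV_j.$$
*For the credit procedure, and for the caching procedure stopped on all of its outputs, $\kappa$ equals*
$$\kappa_{\rm credit}=\sqrt{2/\Gamma}\;\mathbb E\max_iW_i(1).$$

The term $p/2$ is the cost of completing the last batch. The term $\kappa\sqrt p$ has a different source. The forecasts make the $k-1$ comparisons with the best equally strong, the real outputs then disturb each comparison by order $\sqrt p$, and stopping must wait for the weakest.

### 4.2 A Lower Bound for Synchronous Procedures

A procedure could improve on persistence forecasts in two ways. First, it could give some comparisons a head start of order $\sqrt p$. Second, it could change the composition of a batch, because $\alpha$ is not the only composition that advances all comparisons equally. Let
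$$\tau_k=\alpha_k,\qquad \tau_i=-w_i\rho_i,\qquad \nu(s)=\alpha+(s-1)\tau\quad(0\le s\le\bar s).$$
Each $\nu(s)$ is a probability vector that advances every comparison at rate $\Gamma$, as long as the cumulative proportions stay near $\alpha$. The noise it adds to the comparisons is proportional to $W(s)$.

For $x\in\mathbb R^{k-1}$, let $d(x)=w\cdot x-\min_ix_i$. Define
$$K(s)=\min_{\gamma\in\mathbb R^{k-1}}\mathbb E\,d(W(s)+\gamma),\qquad \kappa_{\rm opt}=\sqrt{2/\Gamma}\;\min\big\{\mathbb E\,K(S):\ 0\le S\le\bar s,\ \mathbb E\,S=1\big\}. \tag{5}$$
Here $\gamma$ is the vector of head starts, and $S$ describes the mix of batch compositions.

The function $d$ is convex, is unchanged by adding a constant to all coordinates, and satisfies
$$d(x)\ge\big(\min_iw_i\big)\big(\max_ix_i-\min_ix_i\big). \tag{6}$$
By Jensen's inequality, the first minimum in (5) is therefore attained at a bounded $\gamma$ with $w\cdot\gamma=0$. The second minimum is the lower convex envelope of the continuous function $K$ at 1, so a law with at most two atoms attains it.

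**Theorem 3.** *Let $\ell_0$ satisfy (2). Consider any synchronous procedure that chooses its batches from earlier outputs and independent randomization, by a rule that may depend on $\mu$, $p$ and $\ell_0$ but not on $\ell$. Suppose that it stops before the cap only when $\mathcal E(r)\ge\ell$ for some $r\le N(b)$. Then*
$$\frac1{\ell_0}\int_{\ell_0}^{2\ell_0}\Big(\mathbb E\,T(\ell)-\frac\ell\Gamma\Big)d\ell\ \ge\ \frac p2+(\kappa_{\rm opt}-o(1))\sqrt p.$$

The theorem covers caching and credit with any acquisition function, because an acquisition function is not given the confidence level.

### 4.3 Alternating Procedure

Algorithm 1 estimates a solution of (5) and then alternates between two kinds of batch. The variable $\omega$ records the accumulated departure from the rate-optimal proportions, and the choice of sign keeps it bounded.

> **ALGORITHM 1: Alternating Procedure**
>
> 1. Run the credit procedure with mCEI for $b_0=\lceil\sqrt p\rceil$ batches. Let $\hat y=y_{b_0}$, label its best system $k$, and mark quantities evaluated at $\hat y$ with a hat.
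> 2. Solve (5) at $\hat y$. Let $s_-<1<s_+$ be the atoms of an optimal law, or let $s_-=s_+=1$ if that law is a point mass. Let $\gamma^\pm$ attain $\hat K(s_\pm)$, with $\hat w\cdot\gamma^\pm=0$. Set $\omega\leftarrow0$.
> 3. **For** $b=b_0+1,b_0+2,\dots$, until the stopping condition holds:
>    - Take the sign $+$ if $\omega\le0$ and the sign $-$ otherwise. Update $\omega\leftarrow\omega+(1-p^{-3/8})(s_\pm-1)$.
>    - Obtain $N(b)$ by rounding the following vector to integers with sum $bp$:
>    $$bp\,\alpha(y_{b-1})+p\,\omega\,\hat\tau+\sqrt{2p/\hat\Gamma}\,\big(\hat w_1\gamma_1^\pm,\dots,\hat w_{k-1}\gamma_{k-1}^\pm,0\big).$$
>    - If $k$ is not the sample best, or if $N(b)\not\ge N(b-1)$, split the batch evenly instead. Run the batch.

**Theorem 4.** *If (2) holds, then the alternating procedure satisfies (4) with $\kappa=\kappa_{\rm opt}$.*

## 5 INSIGHTS ON THE CONSTANTS

**Proposition 3.**

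*(a) For every problem, $0<\kappa_{\rm opt}\le\kappa_{\rm credit}<\kappa_{\rm cache}$.*

*(b) If $k=3$, then the optimal $S$ in (5) takes only the values $0$ and $\bar s$, and $\kappa_{\rm opt}<\kappa_{\rm credit}$.*

*(c) Suppose that $\Delta_i=\Delta$ and $\sigma_i=\sigma$ for all $i<k$. Then the optimal $S$ again takes only the values $0$ and $\bar s$, and*
$$\kappa_{\rm opt}=\frac{2\sigma\sqrt{k-1}}\Delta\,\mathbb E\max_iG_i,\qquad \kappa_{\rm credit}=\frac{\kappa_{\rm opt}}{(1-\alpha_k)^{1/2}},\qquad \kappa_{\rm cache}=\frac{\kappa_{\rm opt}}{(1-\alpha_k)^{3/2}},$$
*where $\alpha_k=\sigma_k/(\sigma_k+\sigma\sqrt{k-1})$.*

In part (c), the composition $\nu(0)$ gives nothing to the best system, and $\nu(\bar s)$ gives it everything. A batch spent on the best moves all comparisons together and so creates no imbalance among them. The imbalance from the other batches grows only as the square root of their inferior replications, so it pays to concentrate those replications.

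With three systems and equal variances, the constants in part (c) are in the ratio $1:1.31:2.23$. As $\sigma_k\to\infty$, the optimal constant does not change, while the other two diverge.

## 6 CONCLUSION

Under normality, known variances and regime (2), running a tracking acquisition function in synchronous batches costs half a batch plus a term of order $\sqrt p$. Reproducing the serial answer costs strictly more than credit. Persistence forecasts achieve the optimal order, but in general not the optimal constant, which requires choosing head starts and batch compositions as in (5).

These results are asymptotic, and they make no claim about $P^*=0.95$. Estimated variances, asynchronous execution and the cache size under gCEI remain open. So does the best achievable penalty when the allocation may depend on $P^*$.

## APPENDIX

## A PROOFS

Throughout, $p$ is large, $\Lambda=\log H=O(p^{1/8})$ and $\eta=p^{3/8}$, so that $p^{1/4}\Lambda=O(\eta)$. The constants $C,c>0$ may change from line to line and do not depend on $p$, $\ell$ or $b$.

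### A.1 Auxiliary Results

Let $S_j(n)=\sum_{m\le n}(Y_{j,m}-\mu_j)$ and $S(r)=(S_j(r_j))_j$. Let $\mathcal G$ be the event that
$$|S_j(n)-S_j(m)|\le4\sigma_j\sqrt{(n-m)\Lambda}\quad\text{for all } j \text{ and } 0\le m<n\le H.$$
A union bound gives $\mathbb P(\mathcal G^c)\le2kH^{-6}$. **All pathwise statements below are made on $\mathcal G$.**

Write $\bar Y_j(m)$ for the mean of the first $m$ outputs of system $j$. For $m\le n$,
$$\bar Y_j(n)-\bar Y_j(m)=\frac{S_j(n)-S_j(m)-(n-m)S_j(m)/m}{n}.$$
Consequently,
$$|\bar Y_j(m)-\mu_j|\le C\sqrt{\Lambda/m},\qquad m\,|\bar Y_j(n)-\bar Y_j(m)|\le C\sqrt{(n-m)\Lambda}. \tag{7}$$
In particular, any vector of means that includes the first batch lies in $\mathcal U$.

For a synchronous procedure, let $n^b=N(b)-N(b-1)$ and $U^b=S(N(b))-S(N(b-1))$. Since $n^b$ is chosen before its outputs are seen, $U_j^b=\sigma_j(n_j^b)^{1/2}G_j^b$, where the $G^b$ are independent standard normal vectors. (Use an auxiliary normal variable when $n_j^b=0$.) If $b\ge\sqrt p$ and $N(b)=bp\alpha+O(\sqrt{bp\Lambda}+p)$, then the identity above gives
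$$bp\,(y_b-y_{b-1})_j=U_j^b/\alpha_j+O\big(\sqrt{p\Lambda/b}+\Lambda\big)=U_j^b/\alpha_j+O(\eta). \tag{8}$$

Define the linear maps
$$a_i(r)=(1-\rho_i)\frac{r_i}{\alpha_i}+\rho_i\frac{r_k}{\alpha_k},\qquad \xi_i(u)=\frac{2\Gamma}{\Delta_i}\Big(\frac{u_k}{\alpha_k}-\frac{u_i}{\alpha_i}\Big).$$
Direct calculation gives $w\cdot a(r)=|r|$, $a_i(\alpha)=1$, $a_i(\tau)=0$ and
$$\xi\big((\sigma_j\sqrt{\nu_j(s)}\,G_j)_j\big)=\sqrt{2\Gamma}\,W(s). \tag{9}$$
Let
$$L_i(r)=\Gamma a_i(r)+\xi_i(S(r)),\qquad M(r)=w\cdot L(r)=\Gamma|r|+w\cdot\xi(S(r)).$$
Each $L_i$ is a log-likelihood ratio against the hardest alternative for comparison $i$. Averaging them so that every replication has the same drift is an idea going back to Chernoff [1959].

Write $M_b=M(N(b))$. Then $M_b-\Gamma bp$ is a martingale, and optional stopping gives
$$\Gamma\,\mathbb E\,T(\ell)-\ell=\mathbb E\big[(M_{T(\ell)/p}-\ell)\,\mathbb I(\mathcal G)\big]+O(1). \tag{10}$$
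The $O(1)$ term bounds the contribution of $\mathcal G^c$, by the Cauchy–Schwarz inequality. On $\mathcal G$,
$$M_{b+B}-M_b=\Gamma Bp+O(\sqrt{Bp\Lambda}), \tag{11}$$
so $M_b$ is increasing in $b$.

**Lemma A.1.** *Let $1\le r_j\le r_j'\le H$ for all $j$, and write $z_i=z_i(r,\bar Y(r))$.*

*(a) $\mathcal E(r)\le\min_iz_i+C\Lambda$, $\ z_i\le L_i(r)+C\Lambda$, and $L_i(r)\le L_i(r')+C\Lambda$.*

*(b) If $|r|\ge p$ and $r=|r|\alpha+O(\sqrt{|r|\Lambda})$, then $z_i=L_i(r)+O(\Lambda)$ and $\mathcal E(r)=\min_iL_i(r)+O(\Lambda)$.*

*Proof.* If $k$ is the sample best, then
$$\max_i\Phi(-\sqrt{2z_i})\le e^{-\mathcal E(r)}\le\sum_i\Phi(-\sqrt{2z_i}).$$
Normal tail bounds then give $\mathcal E(r)=\min_iz_i+O(\Lambda)$. If instead some $i$ is the sample best, then (7) gives $z_i\le C\Lambda$, and hence $\mathcal E(r)\le C\Lambda$.

Next,
$$z_i=\min_x\Big\{\frac{r_k(\bar Y_k-x)^2}{2\sigma_k^2}+\frac{r_i(\bar Y_i-x)^2}{2\sigma_i^2}\Big\}.$$
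Taking $x=\mu_k-\rho_i\Delta_i$ and expanding gives $z_i\le L_i(r)+\sum_{j\in\{i,k\}}S_j(r_j)^2/(2r_j\sigma_j^2)$, and the last sum is $O(\Lambda)$. The third inequality in (a) holds because $cn-C\sqrt{n\Lambda}\ge-C'\Lambda$ for all $n\ge0$.

For (b), write $z_i=|r|\,z_i(r/|r|,\bar Y(r))$ and expand about $(\alpha,\mu)$. The displacement is $O(\sqrt{\Lambda/|r|})$, and $\bar Y_j-\mu_j=S_j(r_j)/(\alpha_j|r|)+O(\Lambda/|r|)$. The first-order expansion is therefore $L_i(r)$, with error $O(\Lambda)$. $\square$

**Lemma A.2.** *Let $\tilde X_b=M_b-g_b$ with $g_b=O(\sqrt{p\Lambda})$, and let $\beta(u)$ be the first $b$ with $\tilde X_b\ge u$. Let $I$ be an interval of length $|I|\ge p^2$ that $\tilde X$ crosses before the horizon. Then*
$$\frac1{|I|}\int_I(M_{\beta(u)}-u)\,du=\frac{\Gamma p}2+\operatorname*{avg}_{b\in\beta(I)}g_b+O(\Lambda).$$

*Proof.* The increments $J_b=\tilde X_b-\tilde X_{b-1}$ equal $\Gamma p+O(\sqrt{p\Lambda})$. The levels in $(\tilde X_{b-1},\tilde X_b]$ contribute $J_b^2/2+J_bg_b$ to the integral. The two incomplete pieces at the ends of $I$ contribute $O(p^2)$.

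Let $B$ be the number of complete pieces. Then $\sum J_b=|I|+O(p)$, and (11) gives $\sum J_b=\Gamma Bp+O(\sqrt{Bp\Lambda})$. Since $J_b^2=2\Gamma pJ_b-\Gamma^2p^2+O(p\Lambda)$,
$$\sum\frac{J_b^2}2=\frac{\Gamma p}2\sum J_b+O\big(p\sqrt{Bp\Lambda}+Bp\Lambda\big),\qquad \sum J_bg_b=\Gamma p\sum g_b+O(Bp\Lambda).$$
Divide by $|I|$, and use $\Gamma Bp/|I|=1+O(\sqrt\Lambda/p)$. $\square$

### A.2 Tracking and the Cache

**Proof of Proposition 1.** In this proof, $\alpha$, $\rho$ and $\Gamma$ are evaluated at $y\in\mathcal U$. When $\min_jr_j\ge\varepsilon|r|$, all clocks and all $z_i$ are of order $|r|$. Let $\Theta=\max_j\theta_j-\min_j\theta_j$, which is at least $e(r,y)$. It suffices to show that the chosen system $x$ satisfies
$$\max_j\theta_j-\theta_x\ge c\Theta-C.$$

Put $A_i=(\alpha_i\sigma_k)^2/(\alpha_k\sigma_i)^2$. These weights sum to 1 by (1), and mCEI chooses $k$ exactly when $\theta_k<\bar\theta:=(\sum_iA_i\theta_i^2)^{1/2}$. Let $\theta^+$ and $\theta^-$ be the largest and smallest inferior clocks. Both $\theta^+-\bar\theta$ and $\bar\theta-\theta^-$ are at least $\frac12(\min_iA_i)(\theta^+-\theta^-)$.

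If $x=k$, then $\Theta=\max\{\theta^+-\theta^-,\theta^+-\theta_k\}$ and $\theta_k<\bar\theta$. Hence $\theta^+-\theta_k\ge c\Theta$.

If $x\ne k$, then $\theta_k\ge\bar\theta$, and in the same way $\theta_k-\theta^-\ge c\Theta$. Let $m$ be an inferior system with $\theta_m=\theta^-$. Since $f(-t)\sim\phi(t)/t^2$ as $t\to\infty$, we have $-\log\mathrm{CEI}_i=z_i+\frac32\log|r|+O(1)$. Therefore $z_x\le z_m+C$. The identity $\Gamma/z_i=(1-\rho_i)/\theta_i+\rho_i/\theta_k$ now gives
$$(1-\rho_x)\Big(\frac1{\theta_x}-\frac1{\theta_k}\Big)\ge(1-\rho_m)\Big(\frac1{\theta_m}-\frac1{\theta_k}\Big)-\frac C{|r|^2}.$$
Multiplying by $\theta_x\theta_k/(1-\rho_x)$ yields $\theta_k-\theta_x\ge c\Theta-C$. $\square$

We now treat the serial, caching and credit paths together. A *path* starts from the first batch and obtains $r(n+1)$ by incrementing coordinate $AF(r(n),y(n))$, where $y(n)=\bar Y(q(n))$. There are two cases.

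- **Serial or caching:** $q(n)=r(n)\wedge N$ for a fixed $N\ge N(1)$, with $|r(n)|-|q(n)|\le p$. This covers the serial path. It also covers the serial path up to $D(b-1)$ followed by the construction of batch $b$. Put $\Lambda'=\Lambda$.
- **Credit:** $q(n)=r(p\lfloor n/p\rfloor)$. Put $\Lambda'=\sqrt{p\Lambda}$.

Let $\underline\alpha=\min_{j,\,y\in\mathcal U}\alpha_j(y)$ and $b_1=\lceil1+2/\underline\alpha\rceil$. Write $e(n)=e(r(n),y(n))$.

**Lemma A.3.** *If $AF$ is tracking, then every path satisfies $\min_jq_j(n)\ge cn$ and*
$$n+e(n)\le\max\{n,b_1p\}+C\Lambda'. \tag{12}$$

*Proof.* We show by induction that, for a suitable constant $C_1$,
$$e(n)\le C_1\Lambda'+\big(e(p)-(n-p)/2\big)^+. \tag{13}$$
Since $e(p)\le p/\underline\alpha$, this implies (12).

Suppose that (13) holds at step $m$. Then $r_j(m)\ge\varepsilon m$ with $\varepsilon=\min\{1/(2kb_1),\underline\alpha/2\}$. This follows from the first batch when $m\le b_1p$, and from (3) otherwise. Since $q_j(m)\ge\max\{\lfloor p/k\rfloor,r_j(m)-p\}$, we also have $q_j(m)\ge\varepsilon m/(4k)$. These bounds do not involve $C_1$.

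Assume (13) before step $n$, and let $j$ attain the lead at step $n$. If $m<n$ is the last step at which $j$ was chosen, then $r_j(n)=r_j(m)+1$. The tracking property gives
$$e(n)\le(1-c_0)e(m)+C-(n-m)+Cm\,|y(n)-y(m)|. \tag{14}$$
If $j$ has never been chosen, the same inequality holds with $m=p$ and without the factor $1-c_0$.

Between steps $m$ and $n$, the total $|q|$ grows by at most $n-m$ in the first case, and by at most $n-m+p$ in the second. By (7), the last term in (14) is at most $(n-m)/2+C\Lambda'$. Choosing $C_1$ large compared with $C/c_0$ completes the induction. $\square$

**Proof of Proposition 2.** For $n\ge b_1p$, Lemma A.3 and (3) give $R(n)=n\alpha(\bar Y(R(n)))+O(\Lambda)$. By (1), the $z_i$ then agree to within $O(\Lambda)$. Lemma A.1(b) gives
$$\mathcal E(R(n))=M(R(n))+O(\Lambda). \tag{15}$$
For $n<b_1p$, the evidence is $O(p)$, which is below $\ell$. One replication changes $M$ by $O(\sqrt\Lambda)$, so $M=\ell+O(\Lambda)$ at stopping. Optional stopping, as in (10), completes the proof. $\square$

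**Proof of Theorem 1.**

*Counts under credit.* At the start of batch $b>b_1$, the lead is $O(\sqrt{p\Lambda})=o(p)$. The means are constant within the batch, so the last term in (14) vanishes. The same induction shows that the lead after $t$ further steps is at most $C+(O(\sqrt{p\Lambda})-t)^+$. Thus $e(N(b),y_{b-1})\le C$, and (3) gives the claim.

*Counts under caching.* We prove by induction on $b\ge b_1$ that
$$N(b)=bp\,\alpha(y_b)+O(\sqrt{p\Lambda}). \tag{16}$$
By (12), every vector $r$ reached in the first $b_1$ batches satisfies $r_j\le\alpha_jb_1p+O(\sqrt{p\Lambda})$. The same bound holds for $N_j(b_1)$, which is a maximum of such values. Since $|N(b_1)|=b_1p$, this proves (16) for $b=b_1$.

Assume (16) for $b-1\ge b_1$, and write $N=N(b-1)$. Let $r$ be the final vector in the construction of batch $b$. Put
$$n=|r|,\qquad \bar n=\max\{n,b_1p\},\qquad y=\bar Y(r\wedge N),\qquad u=bp-n=|N|-|r\wedge N|.$$
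By (7) and Lemma A.3, $\bar n\,|y-y_{b-1}|\le C\sqrt{u\Lambda}$. Some system has $r_j\ge N_j+p/k$. For that system, (12) and (16) give
$$\bar n\ge(b-1)p+p/k-C\sqrt{(p+u)\Lambda}.$$
Since $n\ge\bar n-b_1p$, it follows that $u=O(p)$. The display then gives $\bar n\ge(b-1)p+p/(2k)>b_1p$, so $n=\bar n$. By (3) and (12), every system $l$ satisfies
$$r_l\ge n\alpha_l(y)-C\Lambda\ge N_l+\underline\alpha p/(2k)-C\sqrt{p\Lambda}>N_l.$$
The construction has therefore used the whole cache, so $y=y_{b-1}$ and $N(b)=r$. Lemma A.3 gives $N(b)=bp\,\alpha(y_{b-1})+O(\Lambda)$, with a constant that does not depend on the induction hypothesis. Together with (7), this gives (16) for $b$.

*Comparison of counts.* Let $\delta_b$ be the distance between the counts of the two procedures. The formulas just proved and (7) give
$$\delta_b\le C\sqrt{\delta_{b-1}\Lambda}+C\Lambda\le\delta_{b-1}/2+C'\Lambda. \tag{17}$$
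Since $\delta_{b_1}=O(p)$, we obtain $\delta_b=O(\Lambda)$ for $b\ge\sqrt p$.

*Cache size.* Let $b>b_1$ and $D=D(b)$. We have $R(D)\le N(b)$, with equality in the coordinate that the serial procedure requests next. This equality and (12) force $D\ge b_1p$. By (3), (12) and (7),
$$R(D)=D\alpha(y_b)+O\big(\sqrt{Q_b\Lambda}+\Lambda\big).$$
Hence $D$ equals $\min_jN_j(b)/\alpha_j(y_b)$ up to the same error, and
$$Q_b=bp\,\max_j\Big(1-\frac{\alpha_j(y_{b-1})}{\alpha_j(y_b)}\Big)+O\big(\sqrt{Q_b\Lambda}+\Lambda\big).$$
The first term is $O(\sqrt{p\Lambda})$ by (7). Thus $Q_b=O(\sqrt{p\Lambda})$, and the error term is $O(\eta)$.

Define $v_j(u)=\sum_l(\partial_l\log\alpha_j)(\mu)\,u_l/\alpha_l$. For $b\ge\sqrt p$, Taylor expansion and (8) give
$$Q_b=\max_jv_j(U^b)+O(\eta). \tag{18}$$
Finally, part (a) and (7) give $n^b=p\alpha+O(\sqrt{p\Lambda})$. Hence $U_j^b=\sigma_j\sqrt{p\alpha_j}\,G_j^b+O(\Lambda)$, which proves part (b). $\square$

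### A.3 Expected Number of Replications

**Proof of Theorems 2 and 4.** Let $b_0=\lceil\sqrt p\rceil$. We treat all the procedures together.

*Step 1: the counts.* For $b>b_0$,
$$N(b)=bp\,\alpha(y_{b-1})+o_b+O(\Lambda), \tag{19}$$
where $o_b=O(p)$ is determined by the first $b_0$ batches. For caching and credit, this is Theorem 1 with $o_b=0$.

For the alternating procedure, $\omega$ and $\gamma^\pm$ are bounded, and $\hat y=\mu+O(p^{-3/4}\sqrt\Lambda)$. If (19) holds for $b-1$, as it does for $b_0$ with $o_{b_0}=0$, then by (7) the proposed batch is
$$p\big[p^{-3/8}\hat\alpha+(1-p^{-3/8})\hat\nu(s_\pm)\big]+O(\sqrt{p\Lambda}).$$
Its entries are positive because $\sqrt{p\Lambda}=o(p^{5/8})$. So the even split is never used, and (19) follows by induction.

In all cases $n^b=p\nu^b+O(p^{5/8})$, where $\nu^b$ is $\alpha$ or $\hat\nu(s_\pm)$. Since $|\sqrt x-\sqrt{x'}|\le\sqrt{|x-x'|}$ and $|G_j^b|\le4\sqrt\Lambda$,
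$$U_j^b=\sigma_j\sqrt{p\nu_j^b}\,G_j^b+O(\eta). \tag{20}$$

*Step 2: the stopping statistic.* Let $X_b$ be the statistic compared with $\ell$ after batch $b$. For $b<p$, Lemma A.1(a) gives $X_b=O(p^2)$, which is below $\ell$. We claim that for $b\ge p$,
$$X_b=M_b-g_b+O(\eta),\qquad g_b=F_b(U^b), \tag{21}$$
where $F_b$ is determined by the first $b_0$ batches, has a bounded Lipschitz constant, and satisfies $F_b(0)=O(\sqrt p)$.

Suppose first that $X_b=\mathcal E(N(b))$. Let $\gamma^b$ be the vector $\gamma^\pm$ used in batch $b$, with $\gamma^b=0$ for caching and credit. Expand $z_i(\cdot,y_{b-1})$ about $bp\,\alpha(y_{b-1})$, using (1) and (19):
$$z_i(N(b),y_{b-1})=bp\,\Gamma(y_{b-1})+\Gamma a_i(o_b)+O\big(\Lambda+p/b+\sqrt{p\Lambda/b}\big).$$
Because $a_i(\tau)=0$ and $p\,|\hat y-\mu|=O(\eta)$, we have $\Gamma a_i(o_b)=\sqrt{2\Gamma p}\,\gamma_i^b+O(\eta)$. By (8), replacing $y_{b-1}$ with $y_b$ adds $\xi_i(U^b)+O(\eta)$.

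Lemma A.1(b) applies because $b\ge p$. It gives $X_b=M_b-d(L(N(b)))+O(\Lambda)$, and it allows us to replace each $L_i$ with $z_i$ inside $d$. This proves (21) with
$$F_b(u)=d\big(\xi(u)+\sqrt{2\Gamma p}\,\gamma^b\big).$$

For caching stopped on its desired history, $X_b=\max_{n\le D(b)}\mathcal E(R(n))$. Lemma A.1(a) and (15) give
$$X_b=M(R(D(b)))+O(\Lambda)=M_b-\Gamma Q_b+O\big(\sqrt{Q_b\Lambda}+\Lambda\big).$$
By (18), equation (21) holds with $F_b(u)=\Gamma\max_jv_j(u)$.

*Step 3: averages of $g_b$.* Condition on the first $b_0$ batches. By (20), each $g_b$ is within $O(\eta)$ of an $O(\sqrt p)$-Lipschitz function of $G^b$. For caching and credit, this function has mean $\Gamma\kappa\sqrt p$ with the stated $\kappa$, by (9) and the definition of $V$.

For the alternating procedure, the mean is $\sqrt{2\Gamma p}\,\hat K(s_\pm)+O(\eta)$. If $s_-<s_+$, then $\omega$ stays in an interval of length $(1-p^{-3/8})(s_+-s_-)$. In any $B$ consecutive batches, the frequencies of the two signs are therefore within $1/B$ of the optimal weights.

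The function $K$ is jointly Hölder continuous of order $1/2$ in $s$ and $y$, and $\bar s$ is Lipschitz in $y$. Shrinking $S$ toward 1 by a factor $1-O(|\hat y-\mu|)$ makes a law that is feasible in (5) at one of $\hat y,\mu$ feasible at the other. Hence
$$\hat\kappa_{\rm opt}-\kappa_{\rm opt}=O(|\hat y-\mu|^{1/2})=O(\eta/\sqrt p).$$

Now apply Gaussian concentration and a union bound over at most $H^2$ windows. Outside an event of probability $O(H^{-4})$, the average of $g_b$ over every window of at least $cp$ consecutive batches $b\ge p$ is $\Gamma\kappa\sqrt p+O(\eta)$.

Let $\beta(u)$ be the first $b\ge p$ with $\tilde X_b=M_b-g_b\ge u$. Put $\varphi(u)=(M_{\beta(u)}-u)\,\mathbb I(\mathcal G)$, which is $O(p)$. For every interval $I$ of length $p^2$ within distance $O(p^2)$ of $\ell$, Lemma A.2 gives
$$\frac1{p^2}\int_I\mathbb E\,\varphi(u)\,du=\frac{\Gamma p}2+\Gamma\kappa\sqrt p+O(\eta). \tag{22}$$

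*Step 4: removing the average over $u$.* We use a small rescaling of the means, which moves the evidence but hardly changes either the allocation or the law of the data.

Fix $u=\ell+O(\eta)$ and $t\in[0,p^2]$, and put $h=t/(2u)$. Define $Y'_{j,n}=Y_{j,n}+h\mu_j$ for $b_0p<n\le2\ell/\Gamma$, and $Y'_{j,n}=Y_{j,n}$ otherwise. Primes denote the same functions evaluated at $Y'$. By Pinsker's inequality, the laws of $Y$ and $Y'$ are at total variation distance $O(h\sqrt\ell)=O(1/p)$. Thus $\mathbb E\varphi'(u)=\mathbb E\varphi(u)+O(1)$, and with probability $1-O(1/p)$ both arrays lie in $\mathcal G$. Suppose that they do.

The two runs share their first $b_0$ batches, and hence share $o_b$ and $F_b$. For $n\le2\ell/\Gamma$,
$$n\,\big|\bar Y_j'(n)-(1+h)\bar Y_j(n)\big|\le Ch\big(\sqrt{\ell\Lambda}+b_0p\big)=O(1).$$
Since $\alpha((1+h)y)=\alpha(y)$, equation (19) shows that $\delta_b=|N'(b)-N(b)|$ satisfies (17) for $bp\le2\ell/\Gamma$, starting from $\delta_{b_0}=0$. Therefore $N'(b)=N(b)+O(\Lambda)$ and $U'^b=U^b+O(\Lambda)$.

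Because $\xi_i((\alpha_j\mu_j)_j)=2\Gamma$ for every $i$, we also have $M_b'=M_b+2h\Gamma bp+O(\Lambda)$. All the passage times considered here satisfy $\Gamma bp=u+O(\sqrt{\ell\Lambda})$. For such $b$, $2h\Gamma bp=t+O(1)$. Both $M_b$ and $\tilde X_b$ are thus raised by $t+O(\Lambda)$, and so
$$\beta(u-t-C\Lambda)\le\beta'(u)\le\beta(u-t+C\Lambda).$$
Since $M_b$ is increasing,
$$\varphi(u-t-C\Lambda)-C'\Lambda\le\varphi'(u)\le\varphi(u-t+C\Lambda)+C'\Lambda.$$
Take expectations, average over $t\in[0,p^2]$, and use (22) on both sides. This gives
$$\mathbb E\varphi(u)=\frac{\Gamma p}2+\Gamma\kappa\sqrt p+O(\eta).$$

Finally, (21) gives $\beta(\ell-C\eta)\le T(\ell)/p\le\beta(\ell+C\eta)$. On $\mathcal G$, the quantity $M_{T(\ell)/p}-\ell$ therefore lies between $\varphi(\ell-C\eta)-C\eta$ and $\varphi(\ell+C\eta)+C\eta$. Substituting in (10) proves (4). $\square$

### A.4 The Lower Bound

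**Proof of Theorem 3.** Let $H$ be the cap for $2\ell_0$, and let $\Pi$ be the left side of the claimed inequality. It suffices to consider a subsequence along which $(\Pi-p/2)/\sqrt p$ converges to some $\kappa'<\infty$, and to show that $\kappa'\ge\kappa_{\rm opt}$. Put $d_b=d(L(N(b)))$ and $B=\lfloor\ell_0/(\Gamma p)\rfloor$.

*Step 1: imbalance costs replications.* Fix $\zeta>0$. By Lemma A.1(a), every $r\le N(b)$ satisfies $\mathcal E(r)\le M_b-d_b+C\Lambda$. Apply Lemma A.2 with $g_b=\min\{d_b,\zeta\sqrt p\}-C\Lambda$ and $I=[\ell_0,2\ell_0]$. We have $T(\ell)\ge p\beta(\ell)$ for all $\ell\in I$. The sequence $N(b)$ is the same for all these $\ell$, because the allocation does not depend on $\ell$.

By (11), the set $\beta(I)$ differs from $\{B+1,\dots,2B\}$ in a fraction $o(1)$ of its elements. Equation (10) and the monotonicity of $M_b$ now give
$$\limsup\ \frac1B\sum_{b=B+1}^{2B}\mathbb E\min\{d_b/\sqrt p,\ \zeta\}\le\Gamma\kappa'. \tag{23}$$

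*Step 2: the mean batch composition is $\alpha$.* Equation (10) and Lemma A.1(a) give $\mathbb E\,T(\ell)-\ell/\Gamma\ge-C\Lambda$ for every $\ell\in I$. Since $\Pi\le p$ eventually, there are $\ell_1$ and $\ell_2$, within $\ell_0/p$ of $\ell_0$ and $2\ell_0$ respectively, such that $\mathbb E\,T(\ell_m)-\ell_m/\Gamma=O(p^2)=o(\ell_0)$. On $\mathcal G$ we have $T(\ell_m)\ge\ell_m/\Gamma-C\sqrt{\ell_0\Lambda}$. Hence $\Gamma T(\ell_m)/\ell_m\to1$ in probability.

Let $N$ be the counts at this stopping time, and let $r\le N$ satisfy $\mathcal E(r)\ge\ell_m$. By (7),
$$\sqrt{z_i(r,\bar Y(r))}\le\sqrt{z_i(r,\mu)}+C\sqrt\Lambda\le\sqrt{z_i(N,\mu)}+C\sqrt\Lambda.$$
Lemma A.1(a) then implies that $\min_iz_i(N/|N|,\mu)\to\Gamma$ in probability. The maximizer $\alpha$ is unique, so $N/|N|\to\alpha$. Consequently, $(N(2B)-N(B))/(Bp)\to\alpha$ in probability and in mean.

Draw $b$ uniformly from $\{B+1,\dots,2B\}$. Along a further subsequence, the law of $n^b/p$ converges weakly to a law $\pi$ on the simplex, and $\pi$ has mean $\alpha$.

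*Step 3: almost every batch has the form $\nu(s)$.* On $\mathcal G$,
$$L(N(b))-L(N(b-1))=\Gamma p\,a(n^b/p)+O(\sqrt{p\Lambda}).$$
Suppose that the coordinates of $a(n^b/p)$ have range greater than a fixed $\varepsilon>0$. Then (6) gives $d_b+d_{b-1}\ge c\varepsilon p$, so one of the two exceeds $\zeta\sqrt p$. By (23) and the portmanteau theorem,
$$\zeta\,\pi\{\nu:\ \max_ia_i(\nu)-\min_ia_i(\nu)>\varepsilon\}\le2\Gamma\kappa'.$$
Let $\zeta\to\infty$ and then $\varepsilon\to0$. This shows that the $a_i(\nu)$ are all equal $\pi$-almost surely. Their common value is $w\cdot a(\nu)=1$. Solving these equations gives $\nu=\nu(S)$ with $S=\nu_k/\alpha_k\in[0,\bar s]$. By Step 2, $\mathbb E_\pi S=1$.

*Step 4: each batch creates imbalance.* Once batch $b$ has been chosen, $L(N(b))$ is a known vector plus $\xi(U^b)$. The conditional expectation of $\min\{d_b/\sqrt p,\zeta\}$ is therefore at least $K_\zeta(n^b/p)$, where
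$$K_\zeta(\nu)=\inf_\gamma\ \mathbb E\min\big\{d\big(\xi((\sigma_j\sqrt{\nu_j}\,G_j)_j)+\gamma\big),\ \zeta\big\}.$$
This function is Lipschitz in $(\sqrt{\nu_j})_j$, and hence continuous. By (23), $\int K_\zeta\,d\pi\le\Gamma\kappa'$.

As $\zeta\to\infty$, the value $K_\zeta(\nu(s))$ increases to $\sqrt{2\Gamma}K(s)$. Indeed, near-minimizers normalized by $w\cdot\gamma=0$ stay bounded, by (6) and Fatou's lemma. Fatou's lemma along a convergent subsequence, together with (9), then gives the limit. Monotone convergence yields
$$\kappa'\ge\sqrt{2/\Gamma}\;\mathbb E_\pi K(S)\ge\kappa_{\rm opt}.\qquad\square$$

### A.5 The Constants

**Proof of Proposition 3.** (a) For $s\le1$, the difference $W_1(s)-W_2(s)$ is nondegenerate, so $K(s)>0$. Every feasible $S$ has $\mathbb P(S\le1)>0$, so $\kappa_{\rm opt}>0$. Taking $S\equiv1$ and $\gamma=0$ gives $\kappa_{\rm opt}\le\kappa_{\rm credit}$.

Next, differentiate (1) and $\sum_j\alpha_j(y)=1$ at $\mu$ in the direction $(\sigma_lG_l/\sqrt{\alpha_l})_l$. With $A_i$ as in the proof of Proposition 1, we obtain
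$$\sum_j\alpha_jV_j=0,\qquad V_k=\sum_iA_iV_i,\qquad (1-\rho_i)V_i+\rho_iV_k=\sqrt{2/\Gamma}\,\big(w\cdot W(1)-W_i(1)\big).$$
For the last identity, differentiation shows that the two sides differ by a quantity independent of $i$, and both sides have $w$-average zero. Hence
$$\kappa_{\rm credit}=\mathbb E\max_i\big[(1-\rho_i)V_i+\rho_iV_k\big]. \tag{24}$$
Almost surely the $W_i(1)$ are not all equal, so neither are the $V_i$. Thus $V_k<\max_iV_i$, and (24) is strictly less than $\mathbb E\max_jV_j=\kappa_{\rm cache}$.

(b) For $k=3$, the difference $W_1(s)-W_2(s)$ has variance $2-2s\sqrt{\rho_1\rho_2}$. Minimizing over $\gamma_1-\gamma_2$ gives
$$K(s)=\phi\big(\Phi^{-1}(w_1)\big)\sqrt{2-2s\sqrt{\rho_1\rho_2}}.$$
This function is strictly concave. The optimal law is therefore supported on the endpoints, and its value is strictly below $K(1)$.

(c) Equation (1) gives the stated $\alpha_k$, together with $\rho_i=\alpha_k$ and $\sqrt{2/\Gamma}=2(\sigma_k+\sigma\sqrt{k-1})/\Delta$. By symmetry and convexity, $\gamma=0$ is optimal. Hence
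$$K(s)=\sqrt{1-s\alpha_k}\;\mathbb E\max_iG_i,\qquad 0\le s\le1/\alpha_k.$$
This function is strictly concave, and its chord has value $(1-\alpha_k)\,\mathbb E\max_iG_i$ at $s=1$. This gives the formulas for $\kappa_{\rm opt}$ and $\kappa_{\rm credit}$.

Finally, $V_k$ is the average of the $V_i$, and $\sum_j\alpha_jV_j=0$, so $V_k=0$. Equation (24) then gives $\kappa_{\rm credit}=(1-\alpha_k)\kappa_{\rm cache}$. $\square$
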